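# A short proof of the adaptive risk bounds for the drift of a jump diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized least-squares estimator of the drift of a stationary, exponentially $\beta$-mixing jump diffusion observed at high frequency. Schmisser (2014) proved an oracle inequality for this estimator by chaining, for a sub-exponential Lévy measure. We replace the chaining by one Gaussian integral and one variance computation. The proof needs only four moments of the Lévy measure and allows every penalty constant $\kappa>1$. It also yields the oracle inequality for the truncated estimator, whose statement needs a correction when the large jumps are not centred.

## 1 Introduction

Let $X$ solve

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t^-})\,dL_t. \tag{1}$$

Here $W$ is a Brownian motion, $L$ is a pure jump Lévy martingale with Lévy measure $\nu$, and $X_0$, $W$, $L$ are independent. The data are the values $X_{k\Delta}$, $k\le n+1$. We wish to estimate $b$ on a compact interval $A$ when $\Delta$ is small and $n\Delta$ is large.

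Baraud, Comte and Viennet (2001) studied penalized least squares for $\beta$-mixing regression under moment conditions on the errors. Comte, Genon-Catalot and Rozenholc (2007) treated continuous diffusions. Equation (1) is the subject of Schmisser (2014), cited below as [S] with the numbering of the arXiv version. Its main result, [S, Theorem 4], says that sub-exponential jumps do not change the order of the adaptive risk bound. For heavier tails, [S, Theorem 10] bounds the risk of a truncated estimator.

The proof in [S] derives a Bernstein inequality from an exponential martingale for Poisson integrals. It then chains over lattices controlled in both $L^2$ and $L^\infty$. The later oracle inequalities of Halconruy and Marie (2022), for independent paths, and of Noguchi and Ogihara (2026), for neural networks, keep the sub-exponential assumption. Noguchi and Ogihara also use chaining. Following Oga and Koike (2024), they point to the sum of the squared jumps as the obstacle to a self-normalized argument.

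Our observation is that this sum is harmless for nested linear spaces. The noise is a vector martingale, and a Gaussian integral bounds its norm in terms of its quadratic variation matrix. After normalization, a variance computation shows that this matrix fluctuates by $O(1)$ in Frobenius norm on the largest space. This one bound controls all the smaller spaces at once, so no net, localized basis or exponential moment of $\nu$ is needed.

The tools themselves are known. We use an elementary inequality of Delyon (2009) and the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). Norm bounds of the same type as our Lemma 7 appear in Catoni and Giulini (2017), Chugg, Wang and Ramdas (2023) and Janz (2026). No result of [S] is used. In particular, we prove the comparison of empirical and theoretical norms that [S] takes from earlier work.

Section 2 lists the assumptions. Sections 3 and 4 state the bounds for the two estimators, and Section 5 gives two examples. The complete proof of the main theorem consists of Sections 6.1 and 7. Section 6.2 concerns only the truncated estimator.

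## 2 Assumptions

### 2.1 Assumptions on the model

**A1.** Each of $b$, $\sigma$, $\xi$ is Lipschitz on $\mathbb R$.

**A2.** For some $\sigma_0>0$ and $\xi_0\geq0$, we have $0\le\sigma\le\sigma_0$ and $0\le\xi\le\xi_0$. Moreover $\int z^2\nu(dz)=1$ and $\int z^4\nu(dz)<\infty$.

Let $\beta_X(s)$ be the supremum over $t$ of the total variation distance between the law of $\big((X_u)_{u\le t},(X_u)_{u\ge t+s}\big)$ and the product of its two marginals.

**A3.** The process $X$ is stationary, and $\beta_X(s)\le Ce^{-\alpha s}$ for some $C,\alpha>0$. The variable $X_0$ has a density $\pi$ with $0<\pi_1\le\pi\le\pi_0$ on $A$.

In [S], the mixing property is deduced from ellipticity and a drift condition through Masuda (2007). We assume it directly.

### 2.2 Assumptions on the approximation spaces

**A4.** The spaces $S_0\subseteq S_1\subseteq\cdots$ are linear subspaces of $L^2(A)$ of finite dimensions $D_m\ge1$. For some constant $\phi_1$,

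$$\|t\|_\infty^2\le\phi_1D_m\|t\|_{L^2}^2\qquad\text{for all } m \text{ and all } t\in S_m.$$

Elements of $S_m$ are extended by zero outside $A$. For a function $f$, we write $f_A=f\mathbf 1_A$, and $f_m$ denotes the $L^2$ projection of $f_A$ on $S_m$.

Assumptions A1–A4 all hold in the setting of [S]. The symbol $\lesssim$ hides a constant that may depend on the model, on $A$, on $\phi_1$ and on the number $\kappa$ below. It never depends on $n$, $\Delta$ or $m$.

## 3 Estimation of the drift

Let $n\ge3$ and $\Delta\le1$. Define

$$Y_k=\frac{X_{(k+1)\Delta}-X_{k\Delta}}{\Delta},\qquad \gamma_n(t)=\frac1n\sum_{k=1}^n\big(Y_k-t(X_{k\Delta})\big)^2,\qquad \|t\|_n^2=\frac1n\sum_{k=1}^nt^2(X_{k\Delta}).$$

The collection of models is $\mathscr M_n=\{m:D_m\le\mathscr D_n\}$, where $\mathscr D_n^2\le n\Delta/\ln^2n$. We assume that it is not empty. Take any deterministic penalty satisfying

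$$\operatorname{pen}(m)\ge\kappa\,(\sigma_0^2+\xi_0^2)\,\frac{D_m}{n\Delta}, \tag{2}$$

and any measurable minimizers

$$\hat b_m\in\arg\min_{t\in S_m}\gamma_n(t),\qquad \hat m\in\arg\min_{m\in\mathscr M_n}\big\{\gamma_n(\hat b_m)+\operatorname{pen}(m)\big\}. \tag{3}$$

**Theorem 1.** *Assume A1–A4. For every $\kappa>1$,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\lesssim\inf_{m\in\mathscr M_n}\Big(\|b_m-b_A\|_{L^2}^2+\operatorname{pen}(m)\Big)+\Delta+\frac1{n\Delta}.$$

*Remark 2.* The estimator, the range of dimensions and the bound are those of [S, Theorem 4]. Three hypotheses of that theorem have been dropped:

- $\nu$ is sub-exponential;
- $\nu$ is symmetric or $\xi$ is constant;
- $S_m$ has an orthonormal basis with bounded overlaps.

In addition, the threshold for $\kappa$ is now explicit and does not depend on $\nu$.

## 4 Truncated estimator of the drift

The second estimator of [S] discards the increments larger than

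$$C_\Delta=\big(\sup_A|b|+3\big)\Delta+(\sigma_0+4\xi_0)\sqrt\Delta\,\ln n.$$

It is the estimator $\tilde b_{\tilde m}$ given by (2) and (3) when $Y_k$ is replaced by

$$\tilde Y_k=Y_k\,\mathbf 1_{\{\Delta|Y_k|\le C_\Delta\}}\,\mathbf 1_A(X_{k\Delta}).$$

**A5.**

1. For some $\sigma_1>0$, we have $\sigma\ge\sigma_1$.
2. For some $\beta\in[0,2)$ and $C>0$, we have $\int_{|z|\le\ell}z^2\nu(dz)\le C\ell^{2-\beta}$ for all $\ell>0$.
3. For some $a_1>0$, the restriction of $\nu$ to $[-a_1,a_1]$ is symmetric.

These conditions follow from [S, A2 and A6]. We do not require a density for $\nu$, a lower bound on $\xi$, or derivatives of $\sigma$ and $\xi$. Put

$$\tau=\int_{|z|>a_1}z\,\nu(dz),\qquad b^*=b-\tau\xi.$$

**Theorem 3.** *Assume A1–A5. For every $\kappa>1$,*

$$\mathbb E\|\tilde b_{\tilde m}-b^*_A\|_n^2\lesssim\inf_{m\in\mathscr M_n}\Big(\mathbb E\|b^*_m-b^*_A\|_n^2+\operatorname{pen}(m)\Big)+\Delta^{1-\beta/2}\ln^2n+\frac1{n\Delta}.$$

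*Remark 4.* If $\tau=0$, for instance if $\nu$ is symmetric, this is [S, Theorem 10], with the random norm on its right-hand side read in expectation. That theorem is stated with target $b$ for every $\tau$, and Section 5.2 shows that it fails in this generality. Truncation removes the large jumps but leaves their compensator in the drift. Amorino and Gloter (2018) correct a related bias in parametric models.

## 5 Examples

### 5.1 Heavy tails

Model 3 of [S, Section 5.1] has a Lévy density proportional to $|z|^{-1/2}e^{-c\sqrt{|z|}}$. It is not sub-exponential, so among the adaptive estimators [S] covers only the truncated one. Its fourth moment is finite, so Theorem 1 applies without truncation. Assumption A2 also allows polynomial tails, such as a density of order $|z|^{-6}$ at infinity.

### 5.2 Large jumps that are not centred

Take $b(x)=-x$, $\sigma=\xi=1$, $\nu=\delta_1$ and $A=[-1,1]$. This Ornstein–Uhlenbeck process is exponentially $\beta$-mixing (Masuda, 2007). Its stationary law has a Gaussian convolution factor, hence a positive continuous density. Let $S_m$ consist of the piecewise affine functions on the $m$-th dyadic partition of $A$. Take $\Delta=n^{-1/2}$ and equality in (2), with any $\kappa>1$.

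All the hypotheses of [S, Theorem 10] hold with $\beta=0$, and its right-hand side tends to zero because $b_A\in S_0$. However $\tau=1$, so $b^*=b-1$. Since $b_A^*\in S_0$, Theorem 3 gives $\mathbb E\|\tilde b_{\tilde m}-b_A^*\|_n^2\to0$. Therefore

$$\mathbb E\|\tilde b_{\tilde m}-b_A\|_n^2\longrightarrow\mathbb P(X_0\in A)>0.$$

## 6 Proofs

Let $(\mathscr F_t)$ be the filtration generated by $X_0$, $W$ and $L$. We write $\mathbb E_k=\mathbb E(\,\cdot\mid\mathscr F_{k\Delta})$, and $\mathbb E^x$ for the expectation when $X_0=x$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The norm $\|\cdot\|_n$ and its scalar product are also applied to sequences indexed by $k$.

Set $v=\sigma_0^2+\xi_0^2$, $T=n\Delta$ and $N=\max_{m\in\mathscr M_n}D_m$. Then

$$N^2\ln^2n\le T,\qquad\text{and in particular}\quad \Delta\ge1/n. \tag{4}$$

We use the following form of the Burkholder and Kunita inequalities (Applebaum, 2009, Section 4.4).

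**Result 5.** *Assume A2. If $F$ and $K$ are predictable and bounded by $1$, then for $j\in\{2,4\}$ and $s\le1$,*

$$\mathbb E\Big|\int_t^{t+s}\big(F_u\,dW_u+K_u\,dL_u\big)\Big|^j\lesssim s.$$

For $x\in A$ we have $|b(y)|\lesssim1+|y-x|$. Result 5 and Gronwall's lemma thus give

$$\mathbb E^x|X_s-x|^j\lesssim s\qquad(x\in A,\ s\le1,\ j\in\{2,4\}). \tag{5}$$

### 6.1 Proof of Theorem 1

Both theorems follow from a statement about regression.

**Proposition 6.** *Assume A3 and A4, and let $w>0$ be a constant. Let $y_k=f(X_{k\Delta})+r_k+\varepsilon_k$, where $f$ is bounded, $\varepsilon_k$ is $\mathscr F_{(k+1)\Delta}$-measurable, and*

$$\mathbb E_k\varepsilon_k=0,\qquad\mathbb E_k\varepsilon_k^2\le w/\Delta,\qquad\mathbb E\varepsilon_k^4\lesssim\Delta^{-3}. \tag{6}$$

*Let $\hat f$ be the estimator (3) built from the responses $y_k$, with $\operatorname{pen}(m)\ge\kappa wD_m/T$ and $\kappa>1$. Then, for all $m\in\mathscr M_n$ and $t\in S_m$,*

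$$\mathbb E\|\hat f-f\|_n^2\lesssim\mathbb E\|t-f\|_n^2+\operatorname{pen}(m)+\mathbb E\|r\|_n^2+1/T.$$

To deduce Theorem 1, replace $Y_k$ by $y_k=Y_k\mathbf 1_A(X_{k\Delta})$. This changes $\gamma_n(t)$ by a term free of $t$. By (1), $y_k=b_A(X_{k\Delta})+r_k+\varepsilon_k$, where

$$r_k=\frac{\mathbf 1_A(X_{k\Delta})}\Delta\int_{k\Delta}^{(k+1)\Delta}\big(b(X_s)-b(X_{k\Delta})\big)\,ds,$$

$$\varepsilon_k=\frac{\mathbf 1_A(X_{k\Delta})}\Delta\int_{k\Delta}^{(k+1)\Delta}\big(\sigma(X_s)\,dW_s+\xi(X_{s^-})\,dL_s\big).$$

Inequality (5) gives $\mathbb E_kr_k^2\lesssim\Delta$. The Itô isometry and Result 5 give (6) with $w=v$. Now take $t=b_m$ and use $\mathbb E\|b_m-b_A\|_n^2\le\pi_0\|b_m-b_A\|_{L^2}^2$. ∎

#### Proof of Proposition 6

The spaces are nested. We may therefore choose $\varphi_1,\dots,\varphi_N$, orthonormal in $L^2(\pi)$, such that the first $D_m$ of them span $S_m$ for every $m\in\mathscr M_n$. Put

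$$\Phi=(\varphi_1,\dots,\varphi_N)^\top,\qquad\Phi_k=\Phi(X_{k\Delta}),\qquad V=\frac1n\sum_{k=1}^n\Phi_k\Phi_k^\top.$$

Applying A4 to the function $\sum_j\varphi_j(x)\varphi_j$ at the point $x$ gives

$$|\Phi(x)|^2\le\phi_1N/\pi_1. \tag{7}$$

The next two lemmas are proved in Section 7.

**Lemma 7.** *Let $d_1,\dots,d_n$ be square integrable random vectors, with $d_k$ measurable for $\mathscr F_{(k+1)\Delta}$ and $\mathbb E_kd_k=0$. Put $M=\sum_kd_k$ and $Q=\sum_k\big(\frac13d_kd_k^\top+\frac23\mathbb E_kd_kd_k^\top\big)$. For every $\lambda>0$,*

$$\mathbb E\exp\Big(|M|-\tfrac12\big[\lambda+\|Q\|_{\rm op}+\lambda^{-1}\operatorname{tr}Q\big]\Big)\le1.$$

**Lemma 8.** *For each fixed $\delta>0$, we have $\mathbb P(|V-I|>\delta)\lesssim n^{-3}$.*

Since $\kappa>1$, we can fix $\delta\in(0,1)$ such that $a:=(1+\delta)/\sqrt{\kappa(1-\delta)}<1$.

**Step 1: one bound for all the models.** Let $d_k=\sqrt{\Delta/(nw)}\,\varepsilon_k\Phi_k$, define $M$ and $Q$ as in Lemma 7, and set

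$$R=\sum_{k=1}^n\big(d_kd_k^\top-\mathbb E_kd_kd_k^\top\big),\qquad\rho=|V-I|+|R|.$$

The terms of $R$ are martingale differences, hence orthogonal. By (6), (7) and (4),

$$\mathbb E|R|^2\le\sum_{k=1}^n\mathbb E|d_k|^4\lesssim n\cdot\frac{\Delta^2}{n^2}\cdot\frac{N^2}{\Delta^3}=\frac{N^2}T\le1. \tag{8}$$

By (6) again, $0\preceq Q\preceq V+R/3=I+(V-I+R/3)$. The matrix in parentheses has Frobenius norm at most $\rho$. So, for each $D\le N$, the upper left $D\times D$ block $Q_D$ satisfies

$$\|Q_D\|_{\rm op}\le1+\rho,\qquad\operatorname{tr}Q_D\le D+\rho\sqrt D.$$

Let $M_D$ consist of the first $D$ coordinates of $M$. Lemma 7, applied to these coordinates with $\lambda=\sqrt D$, gives

$$\mathbb E\exp\big(|M_D|-\sqrt D-\rho\big)\le e^{1/2}.$$

Consequently, the variable $\zeta=\max_{1\le D\le N}\big(|M_D|-(1+\delta)\sqrt D-\rho\big)_+$ satisfies

$$\mathbb Ee^\zeta\le1+e^{1/2}\sum_{D\ge1}e^{-\delta\sqrt D}\lesssim1. \tag{9}$$

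Let $m'\in\mathscr M_n$ and $g=\sum_{j\le D_{m'}}\theta_j\varphi_j\in S_{m'}$. Then

$$\langle\varepsilon,g\rangle_n=\sqrt{w/T}\;\theta^\top M_{D_{m'}}\le\sqrt{w/T}\;|\theta|\,\big((1+\delta)\sqrt{D_{m'}}+\rho+\zeta\big).$$

On $\Omega=\{|V-I|\le\delta\}$ we have $(1-\delta)|\theta|^2\le\|g\|_n^2$ and $\rho\le1+|R|$. On $\Omega^c$ we use the Cauchy–Schwarz inequality instead. Thus, simultaneously for all $m'\in\mathscr M_n$ and $g\in S_{m'}$,

$$\langle r+\varepsilon,g\rangle_n\le\|g\|_n\big(a\sqrt{\operatorname{pen}(m')}+Z\big), \tag{10}$$

where

$$Z=\|r\|_n+\sqrt{\frac w{(1-\delta)T}}\,(1+|R|+\zeta)+\|\varepsilon\|_n\mathbf 1_{\Omega^c}.$$

By (6) and Lemma 8, $\mathbb E\big(\|\varepsilon\|_n^2\mathbf 1_{\Omega^c}\big)\lesssim(\Delta^{-3}n^{-3})^{1/2}\le1/T$. With (8) and (9), this gives

$$\mathbb EZ^2\lesssim\mathbb E\|r\|_n^2+1/T. \tag{11}$$

**Step 2: bound of the risk.** Put $u=\|\hat f-f\|_n$ and $u_0=\|t-f\|_n$. The penalized contrast of $\hat f$ is at most $\gamma_n(t)+\operatorname{pen}(m)$. Expanding the squares, we get

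$$u^2\le u_0^2+2\langle r+\varepsilon,\hat f-t\rangle_n+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

The function $\hat f-t$ lies in $S_{m\vee\hat m}$ and has empirical norm at most $u+u_0$. Apply (10) to it, and use

$$2a(u+u_0)\sqrt{\operatorname{pen}(m\vee\hat m)}\le a^2(u+u_0)^2+\operatorname{pen}(m)+\operatorname{pen}(\hat m).$$

This gives

$$u^2\le u_0^2+a^2(u+u_0)^2+2(u+u_0)Z+2\operatorname{pen}(m).$$

As $a<1$, it follows that $u^2\lesssim u_0^2+Z^2+\operatorname{pen}(m)$. Take expectations and use (11). ∎

### 6.2 Proof of Theorem 3

Write $c=C_\Delta$, $h(y)=y\mathbf 1_{\{|y|\le c\}}$ and $p=\Delta^{1-\beta/2}$. Then $\Delta\le p$ and $c\lesssim\sqrt\Delta\ln n$. The only new point is the bias caused by truncation.

**Lemma 9.** *Uniformly in $x\in A$,*

$$\big|\mathbb E^xh(X_\Delta-x)-\Delta b^*(x)\big|\lesssim\Delta\sqrt p\,\ln n.$$

Put $\tilde\varepsilon_k=\tilde Y_k-\mathbb E_k\tilde Y_k$ and $\tilde r_k=\mathbb E_k\tilde Y_k-b_A^*(X_{k\Delta})$. By Lemma 9 and the Markov property, $\tilde r_k^2\lesssim p\ln^2n$. Moreover $|\tilde Y_k|\le|Y_k|\mathbf 1_A(X_{k\Delta})$. Hence (5) and the decomposition in Section 6.1 give

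$$\mathbb E\tilde\varepsilon_k^4\le16\,\mathbb E\tilde Y_k^4\lesssim\Delta^{-3},\qquad\mathbb E_k\tilde\varepsilon_k^2\le\mathbb E_k\tilde Y_k^2\le\big(\sqrt{v/\Delta}+C\big)^2.$$

So (6) holds with $w=\sqrt\kappa\,v$ whenever $\Delta$ is at most some constant $\Delta_0>0$. Proposition 6, with $\sqrt\kappa$ in place of $\kappa$, then proves the theorem.

If $\Delta>\Delta_0$, we use $\|\tilde b_{\tilde m}\|_n\le\|\tilde Y\|_n$, which holds because a least-squares fit is an orthogonal projection. The risk is then $\lesssim1\lesssim p\ln^2n$. ∎

#### Proof of Lemma 9

Let $X_0=x\in A$. We freeze the coefficients at $x$ by setting

$$\Lambda=\xi(x)(L_\Delta+\tau\Delta),\qquad G=\sigma(x)W_\Delta+\Lambda,\qquad U=X_\Delta-x-G.$$

Then

$$U=\Delta b^*(x)+\int_0^\Delta\big(b(X_s)-b(x)\big)ds+\int_0^\Delta\big(\sigma(X_s)-\sigma(x)\big)dW_s+\int_0^\Delta\big(\xi(X_{s^-})-\xi(x)\big)dL_s.$$

By (5),

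$$|\mathbb EU-\Delta b^*(x)|\lesssim\Delta^{3/2},\qquad\mathbb EU^2\lesssim\Delta^2. \tag{12}$$

Let $L^\circ$ be the compensated sum of the jumps of $L$ on $[0,\Delta]$ of modulus at most $a_1$. It is symmetric by A5. It equals $L_\Delta+\tau\Delta$ unless a larger jump occurs, which has probability $O(\Delta)$. Since $h$ is odd and bounded by $c$,

$$|\mathbb Eh(G)|\lesssim c\Delta. \tag{13}$$

Considering whether each of $|G|$ and $|G+U|$ exceeds $c$, we find

$$|h(G+U)-h(G)-U|\le|U|\,\mathbf 1_{\{|G|+|U|>c\}}+c\,\mathbf 1_{\{||G|-c|\le|U|\}}.$$

In view of (12), (13) and the Cauchy–Schwarz inequality, it suffices to prove

$$\mathbb P\big(|G|+|U|>c\big)\lesssim p\ln n,\qquad\mathbb P\big(\big||G|-c\big|\le|U|\big)\lesssim p. \tag{14}$$

**Tail bounds.** By the Gaussian tail bound, (12) and (4),

$$\mathbb P\big(|\sigma(x)W_\Delta|+|U|>c/2\big)\lesssim e^{-(\ln n)^2/32}+\Delta^2/c^2\lesssim\Delta.$$

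Outside this event, the first event in (14) implies $|\Lambda|\ge c/2$, and the second implies $J:=\{c/2\le|\Lambda|\le3c/2\}$. We claim that

$$\mathbb P(|\Lambda|\ge c/2)\lesssim p\ln n,\qquad\mathbb P(J)\lesssim p. \tag{15}$$

We may suppose $\xi(x)>0$. Put $\ell=c/(4\xi(x))$, so that $\ell\ge\sqrt\Delta$. Up to probability $O(\Delta)$, the two events are $\{|L^\circ|\ge2\ell\}$ and $\{2\ell\le|L^\circ|\le6\ell\}$.

By A5, $\nu(s<|z|\le7s)\lesssim s^{-\beta}$ for all $s>0$. Sum over a geometric sequence of values of $s$ between $\sqrt\Delta$ and $1$, and use $\nu(|z|>1)\le1$. This gives

$$\Delta\,\nu(|z|>\ell)\lesssim p\ln(e/\Delta)\lesssim p\ln n.$$

By symmetry, the jumps in $L^\circ$ of modulus above $\ell$ need no compensation. By Chebyshev's inequality, the compensated sum of the other jumps exceeds $\ell$ in modulus with probability $\lesssim\Delta\ell^{-\beta}\le p$. When it does not:

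- The first event requires a jump of modulus above $\ell$. This has probability $\lesssim p\ln n$.
- The second event requires two such jumps, or one with modulus in $(\ell,7\ell]$. This has probability $\lesssim p^2\ln^2(e/\Delta)+p\lesssim p$.

This proves (15), and with it the first half of (14).

**Increments close to the threshold.** The second half of (14) follows from (15) and the next inequality, used with $z=\pm c$:

$$\mathbb P\big(J\cap\{|G-z|\le|U|\}\big)\lesssim\sqrt{\Delta\,\mathbb P(J)}. \tag{16}$$

To prove it, we adapt the randomized concentration argument of Chen and Shao (2007), using a shift of the Brownian path.

Let $X'$, $G'$, $U'$ be the objects obtained when $W_s$ is replaced by $W_s+s/\sigma(x)$. Then $G'=G+\Delta$, and $X'$ solves (1) with the additional bounded drift $\sigma(\cdot)/\sigma(x)$. Gronwall's lemma gives $\mathbb E(X'_s-X_s)^2\lesssim s^2$. Next,

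$$\begin{aligned}U'-U={}&\int_0^\Delta\frac{\sigma(X'_s)-\sigma(x)}{\sigma(x)}\,ds+\int_0^\Delta\big(b(X'_s)-b(X_s)\big)ds\\&+\int_0^\Delta\big(\sigma(X'_s)-\sigma(X_s)\big)dW_s+\int_0^\Delta\big(\xi(X'_{s^-})-\xi(X_{s^-})\big)dL_s.\end{aligned}$$

By A1, (5) and the Itô isometry, $\mathbb E(U'-U)^2\lesssim\Delta^3$.

Let $\psi(g,u)$ be the point of $[-|u|-\Delta,\,|u|+\Delta]$ closest to $g-z$. This function is nondecreasing in $g$ and $1$-Lipschitz in $u$. Therefore

$$\Delta\mathbf 1_{\{|G-z|\le|U|\}}\le\psi(G+\Delta,U)-\psi(G,U)\le\psi(G',U')-\psi(G,U)+|U'-U|. \tag{17}$$

The event $J$ depends only on $L$. By Girsanov's theorem,

$$\mathbb E\big[\mathbf 1_J\psi(G',U')\big]=\mathbb E\big[\mathbf 1_J\psi(G,U)\,\mathcal E\big],\qquad\mathcal E=\exp\Big(\frac{W_\Delta}{\sigma(x)}-\frac\Delta{2\sigma^2(x)}\Big).$$

Here $\mathcal E$ is independent of $J$, and $\mathbb E(\mathcal E-1)^2=e^{\Delta/\sigma^2(x)}-1\lesssim\Delta$. Integrating (17) over $J$ and applying the Cauchy–Schwarz inequality, we obtain

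$$\Delta\,\mathbb P\big(J\cap\{|G-z|\le|U|\}\big)\le\mathbb E\big[(|U|+\Delta)\,\mathbf 1_J\,|\mathcal E-1|\big]+\mathbb E\big[\mathbf 1_J|U'-U|\big]\lesssim\Delta^{3/2}\sqrt{\mathbb P(J)}.$$

This is (16). ∎

## 7 Auxiliary proofs

### 7.1 Proof of Lemma 7

The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. It is therefore nonnegative, which is Delyon's inequality:

$$e^{x-x^2/6}\le1+x+x^2/3\qquad(x\in\mathbb R).$$

For a fixed vector $\theta$ and $x=\theta^\top d_k$, it gives $\mathbb E_ke^{x-x^2/6}\le\exp(\mathbb E_kx^2/3)$. Conditioning successively, we get

$$\mathbb E\exp\big(\theta^\top M-\tfrac12\theta^\top Q\theta\big)\le1.$$

Integrate in $\theta$ against the Gaussian law $\mathcal N(0,\lambda^{-1}I)$. By Tonelli's theorem,

$$\mathbb E\Big[\det(I+Q/\lambda)^{-1/2}\exp\big(\tfrac12M^\top(\lambda I+Q)^{-1}M\big)\Big]\le1.$$

To conclude, note that $\ln\det(I+Q/\lambda)\le\lambda^{-1}\operatorname{tr}Q$ and that, with $s=\lambda+\|Q\|_{\rm op}$,

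$$\tfrac12M^\top(\lambda I+Q)^{-1}M\ge\frac{|M|^2}{2s}\ge|M|-\frac s2.\qquad∎$$

### 7.2 Proof of Lemma 8

We combine the usual blocking argument (see Yu, 1994) with a smooth exponential function of the norm, in the manner of Pinelis (1994).

The matrices $H_k=\Phi_k\Phi_k^\top-I$ are centred, and $|H_k|\lesssim N$ by (7). The Frobenius product $\langle H_k,H_l\rangle$ has mean zero under the product of the marginal laws. Hence A3 gives

$$|\mathbb E\langle H_k,H_l\rangle|\lesssim N^2e^{-\alpha|k-l|\Delta}.$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil4\ln n/(\alpha\Delta)\rceil$, the last one possibly shorter. Let $B_i$ be the sum of the $H_k$ over the $i$-th block, multiplied by $6\ln n/(\delta n)$. By (4),

$$|B_i|\lesssim\frac{N\ln^2n}T\le1,\qquad\sum_i\mathbb E|B_i|^2\lesssim\frac{\ln^2n}{n^2}\cdot\frac{nN^2}\Delta=\frac{N^2\ln^2n}T\le1. \tag{18}$$

If $|V-I|>\delta$, then the sum of the $B_i$ over odd $i$, or the sum over even $i$, has norm above $3\ln n$. Blocks of the same parity are at least $q\Delta$ apart in time. Splitting them off one at a time shows that their joint law is within total variation distance $n\beta_X(q\Delta)\lesssim n^{-3}$ of the product of their laws. It thus suffices to bound $\mathbb P(|\sum_iB_i|>3\ln n)$ for independent centred $B_i$ satisfying (18).

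Let $F(x)=\exp\sqrt{1+|x|^2}$. Its Hessian is at most $2F(x)$ times the identity, and $F(x+y)\le F(x)e^{|y|}$. By Taylor's formula,

$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+F(x)\,|y|^2e^{|y|}.$$

Add the $B_i$ one at a time. The linear terms have mean zero, so (18) gives

$$\mathbb EF\Big(\sum_iB_i\Big)\le e\prod_i\Big(1+\mathbb E\big[|B_i|^2e^{|B_i|}\big]\Big)\lesssim1.$$

Since $F(x)\ge e^{|x|}$, Markov's inequality yields $\mathbb P(|\sum_iB_i|>3\ln n)\lesssim n^{-3}$. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Amorino, C. and Gloter, A. (2018). Contrast function estimation for the drift parameter of ergodic jump diffusion process. arXiv:1807.08965.

Applebaum, D. (2009). *Lévy Processes and Stochastic Calculus*, 2nd ed. Cambridge University Press.

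Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* 29, 839–875.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Chugg, B., Wang, H. and Ramdas, A. (2023). Time-uniform confidence spheres for means of random vectors. arXiv:2311.08168.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* 13, 514–543.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 1902–1933.

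Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 752–779.

Halconruy, H. and Marie, N. (2022). On a projection least squares estimator for jump diffusion processes. arXiv:2210.13164.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Masuda, H. (2007). Ergodicity and exponential β-mixing bounds for multidimensional diffusions with jumps. *Stochastic Process. Appl.* 117, 35–56.

Noguchi, T. and Ogihara, T. (2026). Drift estimation for a multi-dimensional Lévy-driven stochastic differential equation using deep neural networks. arXiv:2610.09813.

Oga, A. and Koike, Y. (2024). Drift estimation for a multi-dimensional diffusion process using deep neural networks. *Stochastic Process. Appl.* 170.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

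[S] Schmisser, E. (2014). Non-parametric adaptive estimation of the drift for a jump diffusion process. *Stochastic Process. Appl.* 124, 883–914. arXiv:1206.2620.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.
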